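\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Scht}{\mathbf{T}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\Dum}{\mathcal{D}}
\newcommand{\gap}[2]{[#1\rightsquigarrow #2]}

\begin{document}
\sloppy

\title{Deciding Admissibility of Arbitrary Dependencies, and Equivalence, for LAV and Frontier-Guarded Schema Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A dependency is \emph{admissible} for a schema mapping if adding it changes no certain answer to any conjunctive query, on any source instance. We prove that admissibility of \emph{arbitrary} tuple- and equality-generating dependencies (TGDs and EGDs) is decidable for two classes of mappings: those given by frontier-guarded TGDs, and those given by unrestricted source-to-target TGDs and LAV target TGDs. The chase need not terminate; solutions may be infinite, and queries may use every target relation. It follows that conjunctive-query equivalence is decidable on the union of the two classes. In contrast, we show that containment is undecidable on this union, although it is decidable within each class. For both classes we also decide whether a mapping has an equivalent one without target dependencies. The main tool is a finite rewriting system that generates the limits of an infinite chase.
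\end{abstract}

\section{Introduction}

A schema mapping specifies how a source database is translated into a target database~\cite{FKMP05}. Its source-to-target dependencies move the data, and its target dependencies constrain the result. Users see the mapping through the \emph{certain answers} to their queries, that is, the answers that hold in all solutions. An optimiser may therefore replace a mapping by any other with the same certain answers.

As an example, let the source store names and phone numbers in a relation $\pr{employee}$, and consider
\[
\begin{array}{ll}
\sigma_1: & \pr{employee}(X,P)\to\exists D,Y\ \pr{worksIn}(X,D),\pr{heads}(Y,D)\\
\sigma_2: & \pr{heads}(Y,D)\to\exists D',Y'\ \pr{worksIn}(Y,D'),\pr{heads}(Y',D')\\
\delta_1: & \pr{worksIn}(X,D)\to\exists Y\ \pr{heads}(Y,D)\\
\delta_2: & \pr{worksIn}(X,D),\pr{worksIn}(X,D')\to D=D'.
\end{array}
\]
Neither $\delta_1$ nor $\delta_2$ follows logically from $\sigma_1$ and $\sigma_2$. Still, both can be dropped. Giving each name one infinite chain of unknown departments and superiors yields a most general solution for $\sigma_1,\sigma_2$, and this solution satisfies $\delta_1,\delta_2$. By analogy with admissible rules of inference, we call a dependency \emph{admissible} for a mapping if it can be added without changing any certain answer to a conjunctive query. Can admissibility be decided? More generally, can we decide whether two mappings are equivalent, and find a simpler equivalent of a given one?

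Fagin et al.~\cite{FKNP08} introduced conjunctive-query equivalence and proved it undecidable in the presence of full target TGDs; further negative results are in~\cite{PSS13}. Cal\`{\i} and Torlone~\cite{CT13} approached equivalence through \emph{containment}. They decided containment of LAV mappings when the contained mapping has a finite chase, by testing a few ``dummy'' source instances. They conjectured that finiteness is unnecessary, and asked for ways of reducing a mapping to a minimal one. If some relations can be hidden from queries, the comparison is undecidable already for LAV TGDs, and decidable for TGDs with one frontier variable, as shown by Jung, Lutz and Marcinkowski~\cite{JLM22}; see~\cite{BKRWZ16} for description logics. For EGDs, admissibility resembles \emph{separability}~\cite{CCF13}, in which databases range over the whole schema and those without a solution are disregarded.

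We call a mapping \emph{tame} if it consists of frontier-guarded TGDs, or of arbitrary source-to-target TGDs and LAV target TGDs. Throughout, solutions may be infinite and queries range over the whole target schema. Our main result is that \emph{admissibility of arbitrary TGDs and EGDs for a tame mapping is decidable} (Theorem~\ref{the:main}). The added dependencies are unrestricted, so query answering under the enlarged mapping is in general undecidable. We nevertheless decide whether they affect any answer. For tame mappings that have finite universal solutions, this decides which dependencies hold in all core solutions. We also obtain the following.
\begin{enumerate}
\item Equivalence of tame mappings is decidable (Theorem~\ref{the:equiv}), while their containment is undecidable (Theorem~\ref{the:undec}). So equivalence cannot in general be tested by two containment tests.
\item Containment is decidable within each of the two classes (Theorem~\ref{the:cont}). The conjecture of~\cite{CT13} is a special case.
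\item The classes cannot be merged. With arbitrary source-to-target TGDs and guarded target TGDs, admissibility and equivalence are undecidable (Theorem~\ref{the:undec}).
\item For a tame mapping, we can compute a smallest equivalent tame mapping, and decide whether it has an equivalent without target dependencies (Corollary~\ref{cor:opt} and Theorem~\ref{the:elim}).
\end{enumerate}

The difficulty is that a solution witnessing admissibility may have no homomorphism to the chase, even though each of its finite parts has one. We capture such solutions by a variant of the chase that may jump over a stretch of a derivation and go on filling it in forever. The resulting \emph{limits} are coded by trees, so Rabin's theorem applies.

Several ingredients are adapted from earlier work. Lemma~\ref{lem:crit} is a database form of a standard argument about positively closed models~\cite{BP07}. Describing a guarded chase by types follows~\cite{CGK13,BBC18}, and tree-like counterexamples are used in~\cite{BBP18,JLM22}. Cutting a tree into pieces with at most one hole goes back to the balancing of expressions~\cite{Bre74}.

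Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:adm} treats admissibility and equivalence, and Section~\ref{sec:opt} containment and optimisation. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basics}

Schemas are finite sets of relations of positive arity. A \emph{value} is a constant or a labelled null, and an \emph{instance} is a countable set of facts over values. A \emph{match} of a set of atoms in an instance is any map on its terms that sends the atoms to facts. A \emph{homomorphism} is a match that fixes constants, and an \emph{embedding} is an injective homomorphism. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and $A\preceq B$ if $F\to B$ for every finite $F\subseteq A$. If $B$ is finite, these conditions coincide by K\"onig's lemma.

A TGD has the form $\phi(\bar X,\bar Z)\to\exists\bar Y\,\psi(\bar X,\bar Y)$, and an EGD has the form $\phi(\bar X)\to X_1=X_2$. Here $\phi$ (the \emph{body}) and $\psi$ (the \emph{head}) are nonempty conjunctions of atoms without constants. A match of the body in an instance is \emph{satisfied} if the right-hand side holds there under this match. The \emph{frontier} of a TGD consists of the variables common to its body and head. A TGD is \emph{LAV} if it has one body atom, \emph{guarded} if some body atom contains all body variables, and \emph{frontier-guarded} if some body atom contains the frontier.

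Entailment is first-order entailment, with values read as constant symbols that need not denote distinct elements. It is decidable whether a finite instance and a finite set of frontier-guarded TGDs entail a Boolean conjunctive query (CQ)~\cite{BLMS11}. We also use Rabin's theorem~\cite{Rab69}: the monadic second-order (MSO) theory of the infinite $d$-ary tree is decidable, uniformly in $d$.

\subsection{Schema mappings}

Fix disjoint schemas $\Sch$ and $\Scht$. A \emph{schema mapping} $M=(\Sch,\Scht,\Sigma_{st},\Sigma_t)$ has a finite set $\Sigma_{st}$ of \emph{s-t} TGDs, with body over $\Sch$ and head over $\Scht$, and a finite set $\Sigma_t$ of TGDs and EGDs over $\Scht$. A \emph{dependency} is a formula of one of these three kinds. We put $\Sigma=\Sigma_{st}\cup\Sigma_t$, and write $M+\Delta$ for $M$ with a finite set $\Delta$ of dependencies added. Primed letters refer to a second mapping $M'$ over the same schemas.

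A \emph{source instance} $I$ is a finite instance of $\Sch$ without nulls. A \emph{solution} for $I$ is a possibly infinite instance of $\Sch\cup\Scht$ that satisfies $\Sigma$ and has source part $I$. It is \emph{universal} if it has a homomorphism to every solution. For a CQ $q$ over $\Scht$, the set $\cert(q,I,M)$ consists of the tuples of constants that answer $q$ in every solution. If there is no solution, it contains all tuples of constants of the right length.

For a mapping without EGDs, the chase produces a universal solution, and the certain answers are the null-free answers on any universal solution~\cite{FKMP05,DNR08}. Every finite instance has a \emph{core}: a homomorphically equivalent subinstance whose endomorphisms are all automorphisms. Homomorphically equivalent finite instances have isomorphic cores, and the core of a finite universal solution is a universal solution~\cite{FKP05}.

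\begin{definition}
A mapping is \emph{frontier-guarded} if $\Sigma$ consists of frontier-guarded TGDs, and \emph{target-LAV} if $\Sigma_t$ consists of LAV TGDs. It is \emph{tame} if it is frontier-guarded or target-LAV.
\end{definition}

\section{Admissibility and Equivalence}\label{sec:adm}

\subsection{Definitions and preliminary results}

\begin{definition}
We write $M\subseteq M'$ if $\cert(q,I,M)\subseteq\cert(q,I,M')$ for all source instances $I$ and all CQs $q$ over $\Scht$, and $M\equiv M'$ if both containments hold. A set $\Delta$ is \emph{admissible for $M$ on $I$} if $\cert(q,I,M+\Delta)=\cert(q,I,M)$ for all such $q$. It is \emph{admissible for $M$} if this holds for every $I$.
\end{definition}

A finite set of target facts can be read as a CQ, with its constants as the answer tuple. Hence, for universal solutions $C,C'$ for $I$ under $M,M'$,
\begin{equation}\label{eq:fin}
\cert(q,I,M)\subseteq\cert(q,I,M')\text{ for all }q
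\quad\Longleftrightarrow\quad C\preceq C'.
\end{equation}

\begin{example}\label{ex:ray}
We adapt an example of Botoeva et al.\ (see~\cite[Example~1]{JLM22}). Let $M$ consist of $a(X)\to\exists Y,Z\,e(Y,Z)$ and $e(X,Y)\to\exists Z\,e(Y,Z)$. Adding a one-way infinite path of nulls to a nonempty $I$ gives a universal solution $C$. Let $\delta$ be $e(X,Y)\to\exists Z\,e(Z,X)$. A two-way infinite path gives a solution $N$ under $M+\{\delta\}$ with $N\preceq C$, so $\delta$ is admissible. However, no solution under $M+\{\delta\}$ has a homomorphism to $C$. Thus $\preceq$ cannot be replaced by $\to$ in~(\ref{eq:fin}), and the homomorphism criterion of~\cite[Lemma~2]{CT13} needs a finiteness assumption.
\end{example}

Our first lemma shows that admissibility can be checked one violation at a time. It also supplies embeddings in place of homomorphisms. This matters because a homomorphic image of a solution need not be a solution.

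\begin{lemma}\label{lem:crit}
Let $M$ have no EGDs, and let $C$ be a universal solution for $I$ under $M$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta$ is admissible for $M$ on $I$.
\item[(b)] For each $\delta\in\Delta$, each finite $A\subseteq C$ and each match $g$ of the body of $\delta$ in $A$, there is a homomorphism $h:A\to C$ such that $h\circ g$ is satisfied in $C$.
\item[(c)] There is a solution $N$ for $I$ under $M+\Delta$ whose finite subsets all embed in $C$.
\item[(d)] There is a solution $N$ for $I$ under $M+\Delta$ with $N\preceq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a) implies (b).} Suppose first that $\delta$ is an EGD and that $g$ asks to equate two distinct constants. Then $I$ has no solution under $M+\Delta$. This contradicts (a), since under $M$ only constants of $I$ occur in certain answers. In all other cases, let $B$ result from one chase step on $A$ at $g$: add the head with new nulls, or replace a null by the value it must equal. Every solution under $M+\Delta$ receives a homomorphism from $C$, and therefore from $B$. By (a), $B\to C$. Composing with the natural map $A\to B$ gives $h$.

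\emph{(b) implies (c).} The members of $\Sigma$ also have property (b), with $h$ the identity. We build finite subsets $A_0=I,A_1,\dots$ of $C$ and homomorphisms $h_i:A_i\to A_{i+1}$. At step $i$, choose a member of $\Sigma\cup\Delta$ and a match of its body in some $A_j$ with $j\le i$. Carry the match forward to $A_i$ and obtain $h_i$ from (b). Let $A_{i+1}$ consist of $h_i(A_i)$ and the finitely many facts that satisfy the resulting match. Schedule the choices so that every match in every $A_j$ is eventually treated.

Let $N$ be the direct limit. Its values are classes of pairs $(i,a)$, with $a$ a value of $A_i$, where two pairs are identified if they eventually have the same image. Its facts are the images of the facts of the $A_i$. Distinct constants are never identified, and we name the class of a constant by that constant. Let $F\subseteq N$ be finite. For large $i$ we can choose one representative in $A_i$ for each value of $F$, with constants representing themselves, so that $F$ is sent into $A_i$. This map is injective, so $F$ embeds in $C$. It also shows that every match of a body in $N$ comes from some $A_i$ and has been treated. Hence $N$ is a solution under $M+\Delta$.

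\emph{(c) implies (d)} trivially.

\emph{(d) implies (a).} A certain answer under $M+\Delta$ holds in $N$, hence in $C$, and so is certain under $M$. The other inclusion always holds. \qed
\end{proof}

\begin{corollary}\label{cor:basic}
Let $M$ and $M'$ have no EGDs.
\begin{enumerate}
\item $\Delta$ is admissible for $M$ if and only if each of its members is.
\item If $I$ has a finite universal solution under $M$, then a dependency is admissible on $I$ if and only if it holds in the core of that solution.
\item $M\equiv M'$ if and only if $\Sigma'$ is admissible for $M$ and $\Sigma$ is admissible for $M'$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is immediate from (b). For item 2, let $C$ be the core. If the dependency holds in $C$, then (b) holds with the identity. Conversely, apply (b) with $A=C$. Then $h$ is an automorphism, so $g$ itself is satisfied.

For item 3, the two admissibility conditions give $M\equiv M+\Sigma'=M'+\Sigma\equiv M'$. Conversely, let $M\equiv M'$, so that $C\preceq C'\preceq C$ by~(\ref{eq:fin}). Take $\delta\in\Sigma'$ and $A,g$ as in (b). Map $A$ to $C'$, add finitely many facts of $C'$ that satisfy the image of $g$, and map the result to $C$. This proves (b) for $\Sigma'$. The other condition is symmetric. \qed
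\end{proof}

\subsection{A finite description of the chase}

Fix a tame mapping $M$. Let $m$ bound the number of atoms in a body of $\Sigma$, and let $w$ bound the arities of $\Sch\cup\Scht$ and the frontier sizes of $\Sigma$. A \emph{small query over} a set $G$ of values is a Boolean CQ over $\Sch\cup\Scht$ with at most $m$ atoms, whose terms are quantified variables or members of $G$. We identify queries that differ only in the names of variables. A \emph{type over $G$} is a set of small queries over $G$.

A repetition-free tuple $\bar a$ of at most $w$ values, together with a type $\tau$ over it, determines a \emph{symbol} $p(\bar a)$. Its name $p$ is the pair $(\bar a,\tau)$ up to renaming of values, so there are finitely many names. The \emph{expansion} $\Gamma_p(\bar a,\bar c)$ is the following finite set of facts and symbols.
\begin{itemize}
\item For each $\sigma\in\Sigma$ and each map from its frontier to $\bar a$ that turns its body into a query of $\tau$, it contains the head of $\sigma$ under this map, with new nulls for the existential variables. Call the set of all these facts $H$. The tuple $\bar c$ lists the new nulls.
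\item For each fact of $H$, it contains a symbol whose arguments are the values of that fact. The type of this symbol consists of the small queries over these values that are entailed by $\Sigma\cup\tau\cup H$.
\end{itemize}
Expansions are computable. To test an entailment, read $\tau\cup H$ as a finite instance, apply the s-t TGDs once, and use~\cite{BLMS11} for $\Sigma_t$.

Expanding a symbol recursively gives a tree. Each node carries a symbol, \emph{creates} the nulls $\bar c$, \emph{produces} the facts $H$, and has one child for each symbol in the expansion.

A \emph{root set} of $I$ is the image of the frontier of an s-t TGD of $M$ under a match of its body in $I$. An \emph{assignment} $\theta$ gives each root set $G$ a type $\theta_G$ over $G$. Ordering $G$ in any way, we get a \emph{root symbol} and its tree. Let $U_G$ be the set of facts produced in this tree, and put $C_\theta=I\cup\bigcup_G U_G$. Different trees share no nulls, and the constants of $U_G$ belong to $G$.

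Call $\theta$ \emph{closed} if each $\theta_G$ contains all small queries over $G$ that hold in $C_\theta$. Let $\theta^I_G$ consist of the small queries over $G$ entailed by $\Sigma\cup I$, and put $C(I)=C_{\theta^I}$.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item Suppose that a map sends the arguments of a node $v$ into a model of $\Sigma$ and makes the type of $v$ true. Then it extends to a match of all facts produced at or below $v$.
\item $\theta^I$ is the least closed assignment, and $C(I)$ is a universal solution for $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, the bodies used in the expansion of $v$ are true in the model, so the map extends to $H$. The types of the children then hold by their definition, and we continue level by level.

By item 1, $C(I)$ has a match in every model of $\Sigma\cup I$ that sends each constant to its interpretation. So $\theta^I$ is closed, and $C(I)$ has a homomorphism to every solution.

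Now let $\theta$ be any closed assignment. We claim that the type of each node contains all small queries over its arguments that hold in $C_\theta$. For roots this is the assumption. Suppose it holds for a node $v$ with type $\tau$ and facts $H$. Let $\varphi$ be a small query over the arguments of a child of $v$, true in $C_\theta$. Split the facts witnessing $\varphi$ into the set $F_1$ of those produced at or below $v$, and the rest $F_2$. No null created at or below $v$ occurs in $F_2$. Quantifying the values of $F_2$ that are not arguments of $v$ gives a small query true in $C_\theta$, which is therefore in $\tau$.

Consider a model of $\Sigma\cup\tau\cup H$. Its interpretation of the arguments of $v$ and of the nulls created at $v$ extends to $F_1$, by item 1 applied to the children of $v$. It extends to $F_2$ because $\tau$ holds. The two extensions concern disjoint sets of further values, so the model satisfies $\varphi$. Thus $\varphi$ is in the type of the child, which proves the claim.

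Take a match in $C_\theta$ of the body of some $\sigma\in\Sigma$. The image of the frontier is a root set or lies within a target fact. In both cases it lies among the arguments of a node. By the claim, the expansion of this node satisfies the match. Hence $C_\theta$ is a solution. In particular, every query of $\theta^I_G$ holds in $C_\theta$ and so belongs to $\theta_G$. Taking $\theta=\theta^I$ shows that $C(I)$ is a solution. \qed
\end{proof}

Let $D$ be another source instance, and let $\pi$ be a map on constants with $\pi(D)\subseteq I$. Interpreting $c$ as $\pi(c)$ makes $C(I)$ a model of $\Sigma\cup D$. Hence $\pi$ extends to a match $\hat\pi$ of $C(D)$ in $C(I)$.

\subsection{Dummy instances}

We next restrict the source instances to be examined, generalising the dummy instances of~\cite{CT13}. A \emph{$k$-decomposition} of an instance is a tree of \emph{bags}, each a set of at most $k$ values, such that every fact lies within a bag and the bags containing any given value are connected.

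\begin{lemma}\label{lem:dummy}
From $M$ and $r\ge1$ one can compute $k\ge rw$ with the following property. Let $\Dum_r$ be the class of source instances with at most $k$ constants if $M$ is target-LAV, and the class of source instances with a $k$-decomposition otherwise. For every $I$ with root sets $G_1,\dots,G_r$, there are $D\in\Dum_r$ and a map $\pi$ with $\pi(D)\subseteq I$ such that each $G_i$ is a root set of $D$, is fixed pointwise by $\pi$, and satisfies $\theta^D_{G_i}=\theta^I_{G_i}$.
\end{lemma}

\begin{proof}
It suffices to find $D$ and $\pi$, with $\pi(D)\subseteq I$ and $\pi$ fixing the $G_i$, such that $\Sigma\cup D$ entails each $\theta^I_{G_i}$. Indeed, $\theta^I_{G_i}$ contains the body that makes $G_i$ a root set. A query over $\Sch$ is entailed by $\Sigma\cup D$ only if it holds in $D$, so $G_i$ is a root set of $D$. The inclusion $\theta^D_{G_i}\subseteq\theta^I_{G_i}$ follows by applying $\hat\pi$.

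Suppose $M$ is target-LAV. Every target fact of the ordinary chase descends from one application of an s-t TGD. So each entailed small query is entailed by $\Sigma$ and at most $m^2$ facts of $I$. Let $D$ collect these facts for all queries in the $r$ types, and let $\pi$ be the inclusion. The size of $D$ has a computable bound.

Otherwise, put $k=w\cdot\max(m+1,r)$. A \emph{witness} for a small query $\varphi$ over a root set $G$ of $I$ is a pair $(D,\pi)$ such that $\Sigma\cup D$ entails $\varphi$, $\pi(D)\subseteq I$, $\pi$ fixes $G$, and $D$ has a $k$-decomposition with $G$ inside a bag. Let $B$ be a set of at most $k$ constants of $I$. Finitely many witnesses over subsets of $B$, and any facts of $I$ over $B$, can be \emph{glued over $B$}. To do so, replace the constants of each witness outside its own set $G$ by fresh ones, take the union, and attach the decompositions to a new bag $B$. The maps $\pi$ combine into one that fixes $B$.

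Let $\theta_G$ consist of the small queries over $G$ that have a witness. We show that $\theta$ is closed. Let $\varphi$ over $G$ hold in $C_\theta$. Each of the at most $m$ facts witnessing it lies in $I$ or in some $U_{G'}$. Let $B$ consist of $G$, the constants of these facts of $I$, and these sets $G'$; then $|B|\le k$. Glue over $B$ these facts of $I$ and witnesses for all queries in these types $\theta_{G'}$. By Lemma~\ref{lem:types}(1), the result is a witness for $\varphi$.

By Lemma~\ref{lem:types}(2), every query in every $\theta^I_{G_i}$ therefore has a witness. Gluing these witnesses over $G_1\cup\dots\cup G_r$ gives $D$ and $\pi$. \qed
\end{proof}

Since the types agree, we may regard the parts $U_{G_i}$ of $C(I)$ as parts of $C(D)$ too.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item A dependency with at most $r$ body atoms is admissible for $M$ if and only if it is admissible on every $D\in\Dum_r$.
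\item For tame $M'$, we have $M\subseteq M'$ if and only if $C(D)\preceq C'(D)$ for all $D\in\Dum_1$. Here $\Dum_1$ is the class defined from $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both \emph{only if} directions are immediate.

For item 1, we verify Lemma~\ref{lem:crit}(b) for a finite $A\subseteq C(I)$ and a match $g$. If the dependency is an s-t TGD, the image $D$ of its body belongs to $\Dum_r$. Since $g$ takes only constant values, (b) for $D$ says that $g$ is satisfied in $C(D)$, and hence in $C(I)$. Otherwise, the image of the body lies in some $U=U_{G_1}\cup\dots\cup U_{G_r}$. Take $D,\pi$ from Lemma~\ref{lem:dummy}. By (b) for $D$, there is a homomorphism $h:A\cap U\to C(D)$ with $h\circ g$ satisfied. Then $\hat\pi\circ h$ fixes the constants of $A\cap U$, and $\hat\pi\circ h\circ g$ is satisfied in $C(I)$. No null of $U$ occurs in $A\setminus U$, so we can extend $\hat\pi\circ h$ to $A$ by the identity.

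For item 2, let $G$ be a root set of $I$, and take $D,\pi$ from Lemma~\ref{lem:dummy}. Then $U_G\subseteq C(D)\preceq C'(D)$, and $\pi$ extends to a match of $C'(D)$ in $C'(I)$ fixing $G$. So $U_G\preceq C'(I)$. As the trees share no nulls, $C(I)\preceq C'(I)$. \qed
\end{proof}

\subsection{Limits of the chase}

We now describe all instances whose finite parts can be found in $C(I)$. A \emph{gap} is a pair of symbols, written $\gap{p(\bar a)}{q(\bar b)}$, such that the tree of $p(\bar a)$ has a non-root node with a symbol $q(\bar b')$ satisfying
\[
a_i=b_j\iff a_i=b'_j\qquad\text{for all }i,j.
\]
Whether a pair is a gap is decidable. It is a reachability question in a finite graph, whose vertices record a name and which arguments are equal to which $a_i$.

\begin{definition}\label{def:limit}
A \emph{derivation} is a finite or infinite tree labelled by symbols and gaps. Each label is either left alone or rewritten by one of the rules below. Facts on the right-hand side are \emph{derived}, and symbols and gaps there label the children. A \emph{new} value is a null that is introduced by this step only.
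\begin{enumerate}
\item[(R1)] $p(\bar a)\ \Rightarrow\ \Gamma_p(\bar a,\bar c)$, where $\bar c$ lists distinct new values.
\item[(R2)] $p(\bar a)\ \Rightarrow\ \gap{p(\bar a)}{q(\bar b)},\ q(\bar b)$, where the values of $\bar b$ outside $\bar a$ are new.
\item[(R3)] $\gap{p(\bar a)}{q(\bar b)}\ \Rightarrow\ \Gamma_p(\bar a,\bar c)\setminus\{q(\bar b)\}$, where $\bar a\bar c$ has no repetitions, $q(\bar b)\in\Gamma_p(\bar a,\bar c)$, and the values of $\bar c$ outside $\bar b$ are new.
\item[(R4)] $\gap{p(\bar a)}{q(\bar b)}\ \Rightarrow\ \gap{p(\bar a)}{s(\bar c)},\ \gap{s(\bar c)}{q(\bar b)}$, where $\bar c$ contains all values common to $\bar a$ and $\bar b$, and its values outside $\bar a$ and $\bar b$ are new.
\end{enumerate}
Choose one derivation from each root symbol of $\theta^I$. The union of $I$ and all derived facts is a \emph{limit of $I$}.
\end{definition}

\begin{example}
Applying (R1) everywhere gives $C(I)$. For another kind of limit, simplify Example~\ref{ex:ray} to one symbol $p(x)$ with expansion $\{e(x,y),p(y)\}$. Rule (R2) gives $\gap{p(x)}{p(y_0)}$ and $p(y_0)$, and (R1) grows a forward path from $y_0$. Rules (R4) and (R3) replace $\gap{p(x)}{p(y_i)}$ by $\gap{p(x)}{p(y_{i+1})}$ and the fact $e(y_{i+1},y_i)$. Repeating this forever derives the two-way infinite path.
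\end{example}

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item Every limit $L$ of $I$ satisfies $L\preceq C(I)$.
\item If $N\preceq C(I)$, then $N$ has a homomorphism to a limit of $I$. If every finite subset of $N$ embeds in $C(I)$, then $N$ embeds in a limit of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, \emph{node} means a node of one of the trees that produce $C(I)$.

\emph{Item 1.} Take a finite derivation from $p(\bar a)$ or from $\gap{p(\bar a)}{q(\bar b)}$, and any node $v$ with a symbol $p(\bar a')$. We claim that some map sends $\bar a$ to $\bar a'$, sends the derived facts into $C(I)$ and, in the second case, sends $q(\bar b)$ to the symbol of a node.

We use induction on the derivation. If its first label is left alone, the claim is trivial for a symbol and holds by definition for a gap. For (R1) and (R3), send $\bar c$ to the nulls created at $v$. This sends the facts of $\Gamma_p(\bar a,\bar c)$ into $C(I)$ and its symbols to those of the children of $v$, where the induction hypothesis applies. For (R2) and (R4), apply the hypothesis at $v$ to the first gap on the right-hand side. This yields a node, at which we apply the hypothesis to the second label. The maps agree, since two subderivations share only values that occur in both of their first labels. These lie in $\bar b$ for (R2), and in $\bar c$ for (R4) by its side condition.

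A finite subset of $L$ uses only finite parts of the derivations. Applying the claim at the roots, with $\bar a'=\bar a$, proves item 1.

\emph{Item 2.} For a node $u$, let $T_u$ be the set of nodes at or below $u$. For $v$ strictly below $u$, let $T_{u,v}=T_u\setminus T_v$. Call these sets \emph{pieces}. We represent $T_u$ by the symbol of $u$, and $T_{u,v}$ by the gap formed by the symbols of $u$ and $v$. Starting from the whole trees, we use the rules to divide the pending pieces.
\begin{itemize}
\item (R1) \emph{opens} $u$ in $T_u$: it derives the facts produced at $u$ and leaves $T_c$ for each child $c$.
\item (R2) \emph{cuts} $T_u$ at a node $x$ strictly below $u$, leaving $T_{u,x}$ and $T_x$.
\item (R3) opens $u$ in $T_{u,v}$ when $v$ is a child of $u$, leaving $T_c$ for the other children $c$.
\item (R4) cuts $T_{u,v}$ at a node $x$ strictly between $u$ and $v$, leaving $T_{u,x}$ and $T_{x,v}$.
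\end{itemize}
These are legal steps. A value shared by the symbols of $u$ and $v$ occurs in all symbols between them, as (R4) requires. To check that new values are new, call a null \emph{inner} to a piece if it is created at a node of the piece and, in the case of $T_{u,v}$, is not an argument of $v$. Each step introduces only inner nulls of the piece it divides. The inner nulls of the resulting pieces were inner to that piece and are not introduced by the step. Pending pieces are disjoint, so no null is introduced twice.

The key observation is that \emph{any node $x$ of a pending piece can be opened within five steps}, however deep it lies. If $x\in T_u$, cut at $x$ unless $x=u$, and open $x$. If $x\in T_{u,v}$, let $y$ be the lowest common ancestor of $x$ and $v$. It is strictly above $v$; let $y'$ be its child towards $v$. At most two cuts, at $y$ and $y'$, isolate $T_{y,y'}$, and a third step opens $y$. If $x\ne y$, then $x$ now lies in a piece $T_c$, and two more steps suffice.

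Enumerate $N$ as $f_1,f_2,\dots$, with repetitions if it is finite (the empty case is trivial). A \emph{stage of level $i$} consists of derivations from the root symbols with at most $5i$ steps in total, and a homomorphism from $\{f_1,\dots,f_i\}$ to the resulting limit. We name each new null by the position of the step introducing it and its index within that step. Then each level has finitely many stages.

For any $n$, take a homomorphism from $\{f_1,\dots,f_n\}$ to $C(I)$. For $i=1,\dots,n$ in turn, open a node producing the image of $f_i$, unless that image is in $I$ or is already derived. After renaming nulls, this gives stages of levels $1,\dots,n$, each extending the previous one. By K\"onig's lemma there is an infinite such sequence. Its union is a limit together with a homomorphism from $N$. For the second assertion, require the homomorphisms in all stages to be injective; their union is then injective too. \qed
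\end{proof}

\subsection{A test for admissibility}

We can now prove the main result.

\begin{theorem}\label{the:main}
Given a tame mapping $M$ and any finite set $\Delta$ of s-t TGDs, target TGDs and target EGDs over its schemas, it is decidable whether $\Delta$ is admissible for $M$.
\end{theorem}

\begin{proof}
Let $r\ge1$ bound the number of body atoms in $\Delta$. We claim that $\Delta$ is admissible if and only if
\begin{equation}\label{eq:test}
\text{every $D\in\Dum_r$ has a limit that contains a solution for $D$ under $M+\Delta$.}
\end{equation}
\emph{(Only if).} The solution given by Lemma~\ref{lem:crit}(c) embeds in a limit by Lemma~\ref{lem:limit}(2). Its image is an isomorphic copy of it, and so is a solution.

\emph{(If).} By Lemma~\ref{lem:limit}(1), the solution in~(\ref{eq:test}) satisfies Lemma~\ref{lem:crit}(d). So $\Delta$, and hence each of its members, is admissible on all of $\Dum_r$. Lemma~\ref{lem:reduce}(1) and Corollary~\ref{cor:basic}(1) complete the claim.

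It remains to express~(\ref{eq:test}) in MSO. Take a finite binary $k$-decomposition of $D$, consisting of a single bag if $M$ is target-LAV. Every root set lies within a bag, because either there is only one bag or the s-t TGDs are frontier-guarded. Hang the derivation for each root set below the topmost bag containing it. The resulting tree has computably bounded degree, and each of its nodes mentions boundedly many values. We code it as a labelling of the infinite $d$-ary tree over a finite alphabet, reserving two directions for the decomposition. Each node has a fixed number of \emph{slots} for values. Its label records the slots in use, those identified with slots of the parent, and the facts, symbols and rule at the node.

The following are then effectively expressible in MSO.
\begin{enumerate}
\item[(i)] Well-formedness of the decomposition and the derivations. This consists of local conditions and the finiteness of the decomposition.
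\item[(ii)] First-order properties of the coded instance. Two slots hold the same value exactly when a chain of identifications connects them.
\item[(iii)] Quantification over subinstances. A subinstance is a further labelling that selects some of the facts at each node.
\item[(iv)] The statement that the root symbols are those of $\theta^D$. An assignment $\theta$ is a labelling of the decomposition, and $C_\theta$ is coded by applying (R1) everywhere. So closedness is expressible by (ii), and $\theta^D$ is the least closed assignment by Lemma~\ref{lem:types}(2).
\end{enumerate}
Thus~(\ref{eq:test}) is an MSO sentence computable from $M$ and $\Delta$, and Rabin's theorem decides it. \qed
\end{proof}

By Corollary~\ref{cor:basic}(3), two applications of this test decide equivalence. Each application restricts only one of the two mappings, so they need not belong to the same class.

\begin{theorem}\label{the:equiv}
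Given tame mappings $M$ and $M'$, it is decidable whether $M\equiv M'$.
\end{theorem}

\section{Containment and Optimisation}\label{sec:opt}

\subsection{Containment}

There are four ways to choose the classes of two tame mappings. Containment is decidable for three of them.

\begin{theorem}\label{the:cont}
Given tame mappings $M$ and $M'$ such that $M$ is target-LAV or $M'$ is frontier-guarded, it is decidable whether $M\subseteq M'$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reduce}(2) and~\ref{lem:limit}, $M\subseteq M'$ holds if and only if every $D\in\Dum_1$ has a limit $L$ under $M'$ with $C(D)\to L$. Either $D$ is coded in a single bag, or both mappings are frontier-guarded. So the root sets of both mappings lie within bags, and the coding of Theorem~\ref{the:main} applies to both.

We have $C(D)\to L$ if and only if there is a set $Y$ of expressions $p(\bar b)$, with $p$ a name of $M$ and $\bar b$ a tuple of values of $L$, such that
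\begin{itemize}
\item $Y$ contains the root symbols of $D$ under $M$, and
\item for each $p(\bar b)\in Y$ there is $\bar c$ with $\Gamma_p(\bar b,\bar c)\subseteq L\cup Y$.
\end{itemize}
Here tuples may have repetitions. Given $Y$, we build a homomorphism level by level. Given a homomorphism, we let $Y$ consist of the images of the symbols of all nodes. In this $Y$, every tuple lies within a root set or within a fact of $L$, hence within the slots of one node of the code. So $Y$ can be coded by a labelling, and the condition is an MSO sentence. \qed
\end{proof}

The fourth case is undecidable. The same construction shows that Theorems~\ref{the:main} and~\ref{the:equiv} fail if the features of the two classes are combined in one mapping.

\begin{theorem}\label{the:undec}
The following problems are undecidable.
\begin{enumerate}
\item Whether $M\subseteq M'$, where $M$ has LAV s-t TGDs and guarded target TGDs, and $M'$ has no target dependencies. Both mappings are tame.
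\item Admissibility of a guarded TGD, and equivalence, for mappings with arbitrary s-t TGDs and guarded target TGDs.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a linear context-free grammar generates all words over its alphabet~\cite{BB74}. We may assume that the nonterminals are $A_1,\dots,A_n$, that $A_1$ is initial, and that all productions have the form $A_i\to aA_j$, $A_i\to A_ja$ or $A_i\to\varepsilon$.

The source has a binary relation $e_a$ for each letter $a$, a unary relation $\pr{end}$, and an $(n+1)$-ary relation $\pr{start}$. Let $\Sigma_0$ consist of
\[
e_a(X,Y)\to e(X,Y),\quad \pr{end}(X)\to\pr{reach}(X),\quad \pr{start}(X,\bar Z)\to\pr{first}(X),
\]
and let $\rho$ be the target TGD $e(X,Y),\pr{reach}(Y)\to\pr{reach}(X)$. Let $\Sigma_1$ consist of the following s-t TGDs, each with the additional body atom $\pr{start}(X_0,Z_1,\dots,Z_n)$:
\[
\begin{array}{rcll}
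\pr{end}(Y)&\to&\pr{init}(Z_1,X_0,Y)\\
e_a(X,X'),\nu(Y)&\to&\pr{step}(Z_i,X,Y,Z_j,X',Y)&\quad\text{for }A_i\to aA_j\\
e_a(Y',Y),\nu(X)&\to&\pr{step}(Z_i,X,Y,Z_j,X,Y')&\quad\text{for }A_i\to A_ja\\
\nu(X)&\to&\pr{step}(Z_i,X,X,Z_i,X,X)&\quad\text{for }A_i\to\varepsilon.
\end{array}
\]
Here $\nu(X)$ stands for $\pr{end}(X)$ or $e_b(X,W)$ with $b$ any letter, and we include one TGD for each choice. We view $\pr{step}$ as a graph on triples. Call $I$ \emph{linked} if $\Sigma_0$ and $\rho$ derive $\pr{first}(c)$ and $\pr{reach}(c)$ for some $c$. Call $I$ \emph{accepted} if $\Sigma_1$ derives a path from an $\pr{init}$ triple to a triple with a loop.

Suppose the grammar generates all words. A linked instance contains a walk from the first argument of a $\pr{start}$ fact to an $\pr{end}$ vertex. A derivation of the word labelling this walk shows that the instance is accepted.

Suppose instead that a word $z$ is not generated. Let $I_z$ be a simple path labelled $z$, with an $\pr{end}$ fact at its last vertex and one $\pr{start}$ fact listing its first vertex and $n$ distinct new constants. It is linked. Loops come only from $\varepsilon$-productions, and every other step moves the second component forwards or the third backwards along the path. Reaching a loop from the $\pr{init}$ triple would therefore give a derivation of $z$. So $I_z$ is not accepted, and all paths from its $\pr{init}$ triple have length at most $2|z|$.

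For item 1, let $\bar U,\bar V,\bar W$ be triples of variables. Let $M$ consist of $\Sigma_0$, $\rho$ and
\[
\begin{array}{c}
\pr{first}(X),\pr{reach}(X)\to\exists\bar U\,\pr{init}(\bar U),\qquad
\pr{init}(\bar U)\to\exists\bar V\,\pr{step}(\bar U,\bar V),\\[2pt]
\pr{step}(\bar U,\bar V)\to\exists\bar W\,\pr{step}(\bar V,\bar W).
\end{array}
\]
Let $M'$ consist of $\Sigma_0$, $\Sigma_1$ and the TGDs $e_a(X,Y)\to\pr{reach}(X)$. All null-free facts of the chase under $M$ are also derived by $M'$. Its other facts exist only for linked instances, and form infinite $\pr{step}$ paths of nulls starting at $\pr{init}$ triples. These paths map to the chase under $M'$ if the instance is accepted, whereas for $I_z$ their long finite prefixes do not. Hence $M\subseteq M'$ if and only if the grammar generates all words.

For item 2, let $M''$ consist of $\Sigma_0$, $\Sigma_1$, $\rho$ and
\[
\pr{step}(\bar U,\bar U)\to\pr{acc}(\bar U),\qquad
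\pr{step}(\bar U,\bar V),\pr{acc}(\bar V)\to\pr{acc}(\bar U).
\]
Let $\delta$ be $\pr{first}(X),\pr{reach}(X)\to\exists\bar U\,\pr{init}(\bar U),\pr{acc}(\bar U)$. The chase under $M''$ is finite and has no nulls, so it is a core. By Corollary~\ref{cor:basic}(2), $\delta$ is admissible if and only if every linked instance is accepted, that is, if and only if the grammar generates all words. Admissibility of $\delta$ is also the equivalence $M''\equiv M''+\{\delta\}$ of two mappings of the stated kind. \qed
\end{proof}

\subsection{Simplifying a mapping}

Our tests give two forms of the reduction method asked for in~\cite{CT13}.

\begin{corollary}\label{cor:opt}
Given any mapping, one can compute all subsets of its dependencies that form an equivalent tame mapping. Given a tame mapping, one can compute an equivalent tame mapping over the same schemas with the least number of atoms.
\end{corollary}

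\begin{proof}
For each tame subset, test whether the remaining dependencies are admissible for it. For the second claim, apply Theorem~\ref{the:equiv} to all smaller tame mappings, of which there are finitely many up to renaming of variables. \qed
\end{proof}

A stronger simplification removes all target dependencies, at the price of new s-t TGDs whose size is not known in advance. Following~\cite{FKNP08}, we examine \emph{blocks}: the connected components of the target facts of an instance, where two facts are adjacent if they share a null.

\begin{theorem}\label{the:elim}
Given a tame mapping $M$, one can decide whether it is equivalent to a mapping without target dependencies, and construct one if it is.
\end{theorem}

\begin{proof}
We show that such a mapping exists if and only if the following conditions hold.
\begin{enumerate}
\item[(E1)] For every $D\in\Dum_1$, the instance $C(D)$ contains a finite solution. Moreover, some $n\ge1$, independent of $D$, bounds the size of the blocks of all inclusion-minimal such solutions.
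\item[(E2)] Fix such an $n$. There is a bound on the size of those $D\in\Dum_n$ for which some CQ with at most $n$ atoms has an answer that is certain on $D$ and on no proper subset of $D$.
\end{enumerate}

\emph{(Only if).} Let $M\equiv M'$, where $M'$ has only s-t TGDs, with at most $b$ atoms in each body and head. The ordinary chase of $D$ under $M'$ is finite, and its core $K$ has blocks of size at most $b$. By~(\ref{eq:fin}) and finiteness, $K\to C(D)\to K$. Since $K$ is a core, a copy of it is a retract of $C(D)$. Retracts preserve TGDs, so this copy is a finite solution under $M$. Any minimal finite solution inside $C(D)$ is universal and equals its own core, so it is isomorphic to $K$. This proves (E1). Under $M'$, an answer to a CQ with at most $n$ atoms needs at most $nb$ source facts, which proves (E2).

\emph{(If).} Consider all CQs $q$ with at most $n$ atoms, all source instances $D$ within the bound of (E2), and all $\bar a\in\cert(q,D,M)$. For each, let $M'$ contain the s-t TGD with body $D$ and head $q(\bar a)$, reading constants as variables. Up to renaming, this is a finite set, computable from the two bounds. Its members follow from $\Sigma$, so $M'\subseteq M$.

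Let $q$ have at most $n$ atoms, and let $\bar a\in\cert(q,I,M)$ for any $I$. A match witnessing this in $C(I)$ uses at most $n$ trees. Lemma~\ref{lem:dummy} gives $D\in\Dum_n$ on which $\bar a$ is certain, and $\pi$ with $\pi(D)\subseteq I$ fixing $\bar a$. A minimal subset of $D$ on which $\bar a$ is certain is still in $\Dum_n$, so it yields a TGD of $M'$. This TGD applies to $I$ through $\pi$, and so $\bar a\in\cert(q,I,M')$.

Now let $D\in\Dum_1$, and let $K$ be a minimal finite solution in $C(D)$. Each block of $K$ is a CQ with at most $n$ atoms together with a certain answer to it. By the previous paragraph each block maps to $C'(D)$, so $C(D)\to K\to C'(D)$. Lemma~\ref{lem:reduce}(2) gives $M\subseteq M'$.

\emph{(Effectiveness).} In the coding of Theorem~\ref{the:main}, MSO expresses finiteness, minimality, being a block, and being a certain answer on a subset of $D$. So the first part of (E1) is an MSO sentence. For the two bounds, code a set of facts by marking each fact at exactly one node. A node holds boundedly many facts, so in each case we are asking whether an MSO-definable family of finite sets of nodes has bounded cardinality. Such a family is effectively a regular set of finite trees, and its cardinalities form an effectively semilinear set by Parikh's theorem. Hence boundedness is decidable and a bound is computable (see also~\cite{Boj04}). \qed
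\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For a tame mapping, the dependencies that leave all certain answers unchanged form a decidable set, even when they are drawn from all TGDs and EGDs. This gives a test for equivalence that does not pass through containment, and that works in a case where containment is undecidable. The same tools decide whether target dependencies are needed at all. We leave the following questions open.
\begin{enumerate}
\item What is the complexity of admissibility and equivalence? Our procedures go through Rabin's theorem and are not meant to be practical.
\item Is admissibility decidable if only finite solutions are allowed? The solutions built in Lemma~\ref{lem:crit} can be infinite.
\item Is it decidable whether a frontier-guarded mapping is equivalent to some target-LAV mapping? Theorem~\ref{the:equiv} makes this semi-decidable.
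\item Does Theorem~\ref{the:main} extend to mappings with sticky target TGDs, whose chase need not be tree-like?
\end{enumerate}

\end{document}
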